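# Generic Error Bounds and Transversality for Fréchet Regular Sets and Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a multifunction from $\mathbb R^n$ to $\mathbb R^m$ whose graph is closed and Fréchet regular at each of its points. We prove that a generic $\mathcal C^1$ mapping $\phi$ is transversal to $F$, so that the inclusion $\phi(x)\in F(x)$ has a local error bound at every solution. No stratification, definability or curvature assumption is needed. We also determine how far the topology can be strengthened. For $\alpha,\beta\in[0,1)$, error bounds are generic among little Hölder $\mathcal C^{1,\alpha}$ mappings, for every $F$ which is regular of order $\beta$, if and only if $\beta\ge\min\{\alpha,\frac{n-1}{n+1}\}$. Below this value there is an $F$ for which they fail on a nonempty open set of mappings.

**AMS classification numbers:** 49J52, 49J53, 90C31, 58K05

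**Key-words:** Error bounds, Fréchet regular sets, subsmooth sets, transversality, genericity, metric subregularity, persistent tangencies.

## 1 Introduction and notations

This paper is concerned with how often a constraint system has an error bound. Given a closed multifunction $F\subset\mathbb R^n\times\mathbb R^m$ and a $\mathcal C^1$ mapping $\phi:\mathbb R^n\to\mathbb R^m$, let $S=\{x:\phi(x)\in F(x)\}$. We say that $\phi$ has the *error bound property* for $F$ if each $\bar x\in S$ has a neighborhood $U$ such that, for some $\tau>0$,

$$\tau\,d_S(x)\le d_{F(x)}(\phi(x))\quad\text{for every }x\in U.\tag{1.1}$$

When $F=\mathbb R^n\times K$, the system is $\phi(x)\in K$. Azé [2] proved that, for $K$ in his class of Fréchet regular sets, (1.1) is equivalent to an inner condition of Abadie's type and to the existence of bounded multipliers, and that it makes $S$ Fréchet regular too. He describes this hypothesis as mild. We ask whether it is mild in the sense of category: once $K$ is fixed, does (1.1) hold for most $\phi$?

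For sufficiently smooth nonlinear programs, generic constraint qualifications follow from Sard's theorem [15]. Nonsmooth transversality theorems are known for semi-algebraic data (see [9, Theorem 7.39] and [6, Theorem 7.1]), for sets of positive reach [7], and for sets and systems defined by differences of convex functions ([8] and [18, Proposition 5.10]). All these results use a fixed finite dimensional family of perturbations, such as translations, rigid motions or linear mappings. Fréchet regularity is only a first order property, and Whitney's example [16] shows that Sard's theorem is lost at this level. For a $\mathcal C^1$ submanifold one can avoid the difficulty by flattening it in $\mathcal C^1$ charts, but a Fréchet regular set may have corners and cusps and comes with no such charts.

We show in Theorem 3.1 that the answer is nevertheless positive in the $\mathcal C^1$ topology, for every Fréchet regular multifunction between Euclidean spaces. The theorem also holds in the little Hölder space of exponent $\alpha<1$ when $F$ is regular of the same order (Definition 2.1). The perturbations have to be adapted to $F$ at small scales. Indeed, for $n\ge2$, Theorem 4.1 gives a Fréchet regular $F$ for which the error bound property fails on a whole $\mathcal C^2$ neighborhood, so that no finite dimensional linear family of smooth perturbations can restore it with small parameters. Theorem 4.2 gives the exact relation between the order of $F$, the topology and the dimension. All our results are finite dimensional.

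Several ideas are borrowed. Lemma 2.1 combines Minty's parametrization [10] with a dimension count in the spirit of [7, 8, 17]. The passage from local to global in Theorem 3.1 follows Donaldson's coloring scheme [5]. The example in Theorem 4.1 combines a self-similar construction like Whitney's with the covering principle behind blenders [4] and their version for jets [3]. A similar contrast between the $\mathcal C^1$ and $\mathcal C^2$ topologies is known for intersections of dynamically defined Cantor sets [11, 12].

Multifunctions are identified with their graphs, and $d_\emptyset=+\infty$. Vectors carry the Euclidean norm and linear mappings the operator norm. We write $B_r[x]$ for the closed ball with center $x$ and radius $r$, and we set $B_r=B_r[0]$ and $B=B_1$. We also use the following notations.

- $N_Z(z)$ is the Fréchet normal cone to a closed set $Z$ at $z\in Z$. It consists of the $\zeta$ such that $\langle\zeta,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in Z$.

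- For $\alpha\in[0,1)$, $R\in(0,+\infty]$ and $\phi$ of class $\mathcal C^1$,
$$\|\phi\|_{\alpha,R}=\sup_{B_R}\|\phi\|+\sup_{B_R}\|\phi'\|+\sup_{x\ne x'\in B_R}\frac{\|\phi'(x)-\phi'(x')\|}{\|x-x'\|^\alpha}.$$
The seminorms with $R<+\infty$ define the Fréchet space $\mathcal C^{1,\alpha}$ of mappings from $\mathbb R^n$ to $\mathbb R^m$.

- The little Hölder space $E^\alpha$ is the closure of $\mathcal C^\infty$ in $\mathcal C^{1,\alpha}$. In particular $E^0=\mathcal C^1$.

- For $1\le k\le\infty$, the space $\mathcal C^k$ has the topology of locally uniform convergence of derivatives up to order $k$.

These spaces are complete and metrizable. A property is called *generic* if it holds on a dense $G_\delta$ subset.

## 2 Almost tangent affine perturbations

We first attach an order to Fréchet regularity. For related Hölder conditions, see [13].

**Definition 2.1** *Let $\beta\in[0,1)$. A closed subset $Z$ of a Euclidean space is Fréchet regular of order $\beta$ if, for every $\bar z\in Z$ and $\varepsilon>0$, there is $\rho>0$ such that*

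$$\langle\zeta,z'-z\rangle\le\varepsilon\|\zeta\|\,\|z'-z\|^{1+\beta}\tag{2.1}$$

*for all $z,z'\in Z\cap B_\rho[\bar z]$ and $\zeta\in N_Z(z)$. When $\beta=0$ we simply say that $Z$ is Fréchet regular.*

Regularity of order $\beta$ implies regularity of each smaller order, and it is stable under products. Closed convex sets and prox-regular sets are regular of every order. The condition is uniform on bounded sets: by compactness, given $\varepsilon$ and $R$, there is $\delta>0$ such that (2.1) holds whenever $z\in Z\cap B_R$, $z'\in Z\cap B_\delta[z]$ and $\zeta\in N_Z(z)$.

**Definition 2.2** *Let $F\subset\mathbb R^n\times\mathbb R^m$ be Fréchet regular. A mapping $\phi\in\mathcal C^1$ is transversal to $F$ at $x\in S$ if*

$$(-\phi'(x)^*\lambda,\lambda)\notin N_F(x,\phi(x))\quad\text{for every }\lambda\ne0 .$$

*We denote by $\mathcal T_R$ the set of those $\phi$ which are transversal to $F$ at each point of $S\cap B_R$. The elements of $\bigcap_{R\in\mathbb N}\mathcal T_R$ are called transversal to $F$.*

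**Proposition 2.1** *Let $F\subset\mathbb R^n\times\mathbb R^m$ be Fréchet regular.*

*(a) The graph of $N_F$ is closed, and $N_F$ coincides with the limiting and Clarke normal cones.*

*(b) For $R<+\infty$, the set $\mathcal T_R$ is open in $\mathcal C^1$.*

*(c) If $\phi$ is transversal to $F$ at $\bar x\in S$, there is $\tau>0$ such that, for $x$ near $\bar x$,*
$$\tau\,d_S(x)\le d_F(x,\phi(x))\le d_{F(x)}(\phi(x)).$$

*Proof.* (a) Let $z_k\to\bar z$ and $\zeta_k\to\zeta$, with $\zeta_k\in N_F(z_k)$. Passing to the limit in (2.1) gives $\langle\zeta,z'-\bar z\rangle\le\varepsilon\|\zeta\|\|z'-\bar z\|$ on $F\cap B_\rho[\bar z]$. As $\varepsilon$ is arbitrary, $\zeta\in N_F(\bar z)$. Thus the limiting cone is the closed convex cone $N_F(\bar z)$, and so is its closed convex hull, the Clarke cone.

(b) Let $\phi_k\to\phi$ with $\phi_k\notin\mathcal T_R$. There are $x_k\in B_R$ and unit vectors $\lambda_k$ such that $(x_k,\phi_k(x_k))\in F$ and $(-\phi_k'(x_k)^*\lambda_k,\lambda_k)\in N_F(x_k,\phi_k(x_k))$. Taking convergent subsequences and using (a), we get $\phi\notin\mathcal T_R$.

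(c) We use the Mordukhovich criterion [14, Example 9.44]: if $\Phi$ is $\mathcal C^1$, $Z$ is closed, and $\ker\Phi'(\bar x)^*$ contains no nonzero limiting normal to $Z$ at $\Phi(\bar x)\in Z$, then $\tau\,d_{\Phi^{-1}(Z)}\le d_Z\circ\Phi$ near $\bar x$ for some $\tau>0$. By (a), it applies to $\Phi(x)=(x,\phi(x))$ and $Z=F$. The second inequality is clear. ■

By (a), order $0$ means exactly Fréchet regularity at each point in the sense of [2, Definition 3.1], or equivalently subsmoothness in the sense of [1].

Our positive results rest on the following estimate. In it we write $z=(u,v)$ and $\zeta=(p,\lambda)$ for elements of $\mathbb R^n\times\mathbb R^m$.

**Lemma 2.1** *Let $M\ge1$ and $0<r\le\sigma\le1/2$. Let $g:\mathbb R^n\to\mathbb R^m$ be $\mathcal C^2$, with $\|g'\|\le M$ and $\|g''\|\le M$ on $B_M$. Let $\Gamma$ be a set of pairs $(z,\zeta)$ with $\|z\|\le M$ and $\|\zeta\|=1$, such that*

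$$\langle\zeta,z'-z\rangle\le\sigma\Big(r+\frac{\|z'-z\|^2}{r}\Big)\quad\text{for all }(z,\zeta),(z',\zeta')\in\Gamma.\tag{2.2}$$

*Let $\mathcal B$ be the set of $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$ with $\|A\|\le1$ for which some element of $\Gamma$ satisfies*

$$\|g(u)+Au+b-v\|\le\sigma r\quad\text{and}\quad\|p+(g'(u)+A)^*\lambda\|\le\sigma.\tag{2.3}$$

*Then there is a constant $c$, depending only on $n,m,M$, with the following properties.*

*(a) The outer Lebesgue measure of $\mathcal B$ is at most $c\,\sigma^{n+1}r^{-n}$.*

*(b) It is at most $c\,\sigma^{n+1}r^{1-n}$ if, in addition,*

$$\langle\zeta,z'-z\rangle\le\tfrac14\|z'-z\|\quad\text{for all }(z,\zeta),(z',\zeta')\in\Gamma.\tag{2.4}$$

*Proof.* The letter $c$ denotes various constants depending only on $n,m,M$. Condition (2.3) implies $1\le\|p\|+\|\lambda\|\le\frac12+(M+2)\|\lambda\|$. We may therefore assume that $\|\lambda\|\ge(2M+4)^{-1}$ throughout $\Gamma$.

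Set $s=r/(8\sigma)$, and attach to $(z,\zeta)\in\Gamma$ the point $w=z+s\zeta\in B_{M+1}$. Adding (2.2) to the symmetric inequality gives
$$2s\langle\zeta-\zeta',z-z'\rangle\ge-\tfrac12\big(r^2+\|z-z'\|^2\big).$$
Expanding $\|w-w'\|^2$, we deduce that

$$\|z-z'\|^2+2s^2\|\zeta-\zeta'\|^2\le2\|w-w'\|^2+r^2.\tag{2.5}$$

Let $\Gamma_0$ be a maximal subset of $\Gamma$ whose points $w$ are at mutual distances at least $r$. Then $\#\Gamma_0\le c\,r^{-n-m}$.

Under (2.4) we have the better bound $\#\Gamma_0\le c\,r^{1-n-m}$. Indeed, since $\langle\zeta,\zeta'-\zeta\rangle\le0$, two distinct elements of $\Gamma_0$ satisfy, by (2.4) and (2.5),
$$\langle\zeta,w'-w\rangle\le\tfrac14\|z'-z\|\le\tfrac12\|w'-w\|.$$
Suppose that $\zeta$ and $\zeta'$ are both within $1/4$ of a unit vector $e$. The last inequality and the symmetric one give $|\langle e,w'-w\rangle|\le\frac34\|w'-w\|$, so the projections of $w$ and $w'$ on $e^\perp$ are at least $r/2$ apart. Covering the unit sphere by finitely many balls $B_{1/4}[e]$ proves the bound.

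Now let $(A,b)\in\mathcal B$, let $(z,\zeta)\in\Gamma$ satisfy (2.3), and set $G(u)=g(u)+Au+b$. By maximality there is $(z_0,\zeta_0)\in\Gamma_0$ with $\|w-w_0\|<r$. From (2.5),
$$\|z-z_0\|\le2r\quad\text{and}\quad\|\zeta-\zeta_0\|\le10\sigma .$$
Using (2.2) in both directions, we get $|\langle\zeta_0,z-z_0\rangle|\le25\sigma r$. As $r\le\sigma$, condition (2.3) also yields

$$\|p_0+G'(u_0)^*\lambda_0\|\le c\sigma\quad\text{and}\quad\|G(u_0)-v_0\|\le cr.\tag{2.6}$$

By Taylor's formula, $\langle\lambda_0,G(u_0)-v_0\rangle$ differs by at most $2Mr^2$ from
$$\langle\lambda_0,G(u)-v\rangle+\langle\zeta_0,z-z_0\rangle-\langle p_0+G'(u_0)^*\lambda_0,u-u_0\rangle,$$
and hence

$$|\langle\lambda_0,G(u_0)-v_0\rangle|\le c\sigma r.\tag{2.7}$$

Fix $(z_0,\zeta_0)$, and recall that $\|\lambda_0\|\ge(2M+4)^{-1}$. The first inequality in (2.6) confines $A^*\lambda_0$ to a ball of radius $c\sigma$ in $\mathbb R^n$, so it confines $A$ to a set of measure at most $c\sigma^n$. For each $A$, the second inequality in (2.6) and (2.7) confine $b$ to a set of measure at most $c\,r^{m-1}\sigma r$. By Fubini's theorem, the outer measure of $\mathcal B$ is at most $c\,\sigma^{n+1}r^m\,\#\Gamma_0$. Both assertions follow. ■

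## 3 Genericity of error bounds for Fréchet regular multifunctions

The constant in Lemma 2.1 does not depend on $\Gamma$. This lets us fix all the margins of transversality first, and only afterwards choose the scale at which $F$ is examined.

**Theorem 3.1 Transversality theorem.** *Let $\alpha\in[0,1)$, and let $F\subset\mathbb R^n\times\mathbb R^m$ be Fréchet regular of order $\alpha$.*

*(a) For every $\phi_0\in\mathcal C^\infty$, $R\in(0,+\infty)$ and $\varepsilon>0$, there is a compactly supported $\psi\in\mathcal C^\infty$ such that $\|\psi\|_{\alpha,\infty}\le\varepsilon$ and $\phi_0+\psi\in\mathcal T_R$.*

*(b) The mappings in $E^\alpha$ which are transversal to $F$ form a dense $G_\delta$ subset of $E^\alpha$. They all have the error bound property.*

*In particular, for every Fréchet regular $F$, the error bound property is generic in $\mathcal C^1$.*

*Proof.* Since $\mathcal C^\infty$ is dense in $E^\alpha$, assertion (b) follows from (a), Proposition 2.1 and Baire's theorem. To prove (a), it suffices to take $\varepsilon\le1$ and to obtain $\|\psi\|_{\alpha,\infty}\le4\varepsilon$. By the $\mathcal C^2$ norm of a mapping we mean the largest of the uniform norms of the mapping and of its first two derivatives.

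*Choice of the constants.* Let $Q=[-\frac12,\frac12]^n$. Let $\chi$ be a smooth function with compact support in $(-1,1)^n$ which equals $1$ near $Q$. Choose $L\ge1$ such that $u\mapsto\chi(u)(Au+b)$ always has $\mathcal C^2$ norm at most $L\max(\|A\|,\|b\|)$. Let $c$ be the constant of Lemma 2.1 for $M=\sqrt n+2$, and let $J=2^n$.

Set $\varepsilon_1=\varepsilon/(2L)$. Given $\varepsilon_j$, choose $r_j\in(0,\frac12)$ such that

$$c\,r_j<\operatorname{meas}\{(A,b):\|A\|\le\varepsilon_j,\ \|b\|\le\varepsilon_j\},\tag{3.1}$$

and set $\varepsilon_{j+1}=\min\{\varepsilon_j/2,\ r_j^2/(2L)\}$. Then

$$L\sum_{l=1}^J\varepsilon_l\le\varepsilon\quad\text{and}\quad L\sum_{l=j+1}^J\varepsilon_l\le r_j^2.\tag{3.2}$$

Let $\delta\in(0,1]$, to be fixed below. Let $I$ be the finite set of $i\in\mathbb Z^n$ such that $\delta(i+Q)$ meets $B_R$, and split it into classes $I_1,\dots,I_J$ modulo $2\mathbb Z^n$. We look for $\psi$ of the form
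$$\psi(x)=\delta^{1+\alpha}\sum_{j=1}^JP_j(x/\delta),\qquad P_j(u)=\sum_{i\in I_j}\chi(u-i)\big(A_i(u-i)+b_i\big),$$
with $\|A_i\|,\|b_i\|\le\varepsilon_j$ for $i\in I_j$. The terms of $P_j$ have disjoint supports, so $P_j$ has $\mathcal C^2$ norm at most $L\varepsilon_j$. By (3.2), we have $\|\psi\|\le\varepsilon$, $\|\psi'\|\le\varepsilon$ and
$$\|\psi'(x)-\psi'(x')\|\le\varepsilon\delta^\alpha\min\{2,\|x-x'\|/\delta\}\le2\varepsilon\|x-x'\|^\alpha.$$
Thus $\|\psi\|_{\alpha,\infty}\le4\varepsilon$, whatever the value of $\delta$.

*Choice of the scale.* For $i\in I$, set $x_i=\delta i$ and $D_i=\phi_0'(x_i)$. Introduce the coordinates $z=(u,v)$ defined by

$$x=x_i+\delta u,\qquad y=\phi_0(x_i)+\delta D_iu+\delta^{1+\alpha}v.\tag{3.3}$$

In these coordinates the graph of $\phi_0$ is the graph of
$$h_i(u)=\delta^{-1-\alpha}\big(\phi_0(x_i+\delta u)-\phi_0(x_i)-\delta D_iu\big).$$
The $\mathcal C^2$ norm of $h_i$ on $B_M$ is $O(\delta^{1-\alpha})$, uniformly in $i$.

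Let $\Lambda=1+\sup_{B_{R+\sqrt n}}\|\phi_0'\|$. Consider the points $z=(u,v)$ with $u\in Q$ and $\|v\|\le2$ whose image $(x,y)$ under (3.3) lies in $F$. For such a point, and for each $(\xi,\lambda)\in N_F(x,y)$ with $\|\lambda\|=1$ and $\|\xi\|\le\Lambda$, put
$$p=\delta^{-\alpha}(\xi+D_i^*\lambda),\qquad\zeta=\frac{(p,\lambda)}{\|(p,\lambda)\|}.$$
Let $\Gamma_i$ be the set of all pairs $(z,\zeta)$ obtained in this way. For two of them, (3.3) gives

$$\langle(p,\lambda),z'-z\rangle=\delta^{-1-\alpha}\big\langle(\xi,\lambda),(x'-x,y'-y)\big\rangle.\tag{3.4}$$

The points $(x,y)$ and $(x',y')$ stay in a bounded set independent of $\delta$ and $i$. Their distance is at most $\big((1+\Lambda)\sqrt n+4\big)\delta$, and $\|(\xi,\lambda)\|\le\Lambda+1$. By the uniform version of (2.1), the right-hand side of (3.4) is at most a number $\theta(\delta)\ge0$, independent of $i$, which tends to $0$ with $\delta$. Since $\|(p,\lambda)\|\ge1$, we get $\langle\zeta,z'-z\rangle\le\theta(\delta)$.

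We now fix $\delta$ so small that $\theta(\delta)\le\min_{j\le J}r_j^2$ and that each $h_i$ has $\mathcal C^2$ norm at most $1$ on $B_M$. Then every $\Gamma_i$ satisfies (2.2) with $\sigma=r=r_j$, for every $j\le J$.

*Choice of the perturbations.* Suppose that $P_1,\dots,P_{j-1}$ have been chosen. For $i\in I_j$, the mapping
$$g_i(u)=h_i(u)+\sum_{l<j}P_l(i+u)$$
has $\mathcal C^2$ norm at most $2$ on $B_M$. By Lemma 2.1 (a) with $\sigma=r=r_j$, the set $\mathcal B$ associated with $g_i$ and $\Gamma_i$ has outer measure at most $c\,r_j$. By (3.1), we can choose $(A_i,b_i)$ outside this set with $\|A_i\|,\|b_i\|\le\varepsilon_j$. This defines $P_j$, and after $J$ steps it defines $\psi$.

*Transversality.* Let $\phi=\phi_0+\psi$, and suppose that $\phi\notin\mathcal T_R$. Then there are $x\in B_R$ and a unit vector $\lambda$ such that, with $y=\phi(x)$ and $\xi=-\phi'(x)^*\lambda$, we have $(x,y)\in F$ and $(\xi,\lambda)\in N_F(x,y)$. Note that $\|\xi\|\le\Lambda$.

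Choose $j$ and $i\in I_j$ with $x\in\delta(i+Q)$, and use the coordinates (3.3). The graph of $\phi$ becomes that of $G=h_i+\sum_lP_l(i+\cdot)$. Hence $u\in Q$, and $v=G(u)$ has norm at most $2$. The corresponding pair $(z,\zeta)$ therefore belongs to $\Gamma_i$. Since $\phi'(x)=D_i+\delta^\alpha G'(u)$, we have $p=-G'(u)^*\lambda$. Near $Q$,
$$G(u)=g_i(u)+A_iu+b_i+\sum_{l>j}P_l(i+u).$$
It follows from (3.2) that
$$\|g_i(u)+A_iu+b_i-v\|\le r_j^2\quad\text{and}\quad\|p+(g_i'(u)+A_i)^*\lambda\|\le r_j^2\le r_j.$$
The second inequality persists when $(p,\lambda)$ is divided by its norm, which is at least $1$. Thus (2.3) holds, contrary to the choice of $(A_i,b_i)$. ■

**Remark 3.1** As in the classical transversality theorem, the perturbation may remove solutions at which $\phi_0$ is not transversal, and the solution set may become empty.

When the order is large in relation to $n$, the dimension count alone is sufficient, as it is for sets of positive reach.

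**Proposition 3.1** *Let $F\subset\mathbb R^n\times\mathbb R^m$ be Fréchet regular of order $\beta=\frac{n-1}{n+1}$, and let $\phi\in\mathcal C^2$. For almost every $(A,b)$, the mapping $x\mapsto\phi(x)+Ax+b$ is transversal to $F$.*

*Proof.* The set $F$ is covered by countably many balls $W$ such that
$$\Gamma=\{(z,\zeta):z\in F\cap W,\ \zeta\in N_F(z),\ \|\zeta\|=1\}$$
satisfies (2.4). Fix one of them. It suffices to prove that the pairs $(A,b)$ with $\|A\|\le1$ for which transversality fails at some $x$ with $(x,\phi(x)+Ax+b)\in W$ form a null set. The general case follows by adding countably many linear mappings to $\phi$. Choose $M$ as required in Lemma 2.1 for $g=\phi$ and this $\Gamma$.

Let $\varepsilon\in(0,\frac12)$, and let $\delta$ be given by the uniform version of (2.1) on $W$. Set $\sigma=\varepsilon r^\beta$, with $r\in(0,1)$ so small that $\sigma/r\ge\max\{1,1/\delta\}$. For two elements of $\Gamma$, let $t=\|z'-z\|$. If $t\le\delta$, then
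$$\langle\zeta,z'-z\rangle\le\sigma r\,(t/r)^{1+\beta}\le\sigma r\big(1+(t/r)^2\big).$$
If $t>\delta$, then $\langle\zeta,z'-z\rangle\le t\le t^2/\delta\le\sigma t^2/r$. Hence (2.2) holds.

The pairs $(A,b)$ under consideration satisfy (2.3) with both left-hand sides equal to zero. By Lemma 2.1 (b), their outer measure is at most $c\,\sigma^{n+1}r^{1-n}=c\,\varepsilon^{n+1}$. It remains to let $\varepsilon$ go to $0$. ■

## 4 Persistent failure and characterization of genericity

We now turn to the limits of these results. The first step is to construct a function whose graph is tangent to all sufficiently flat graphs.

**Lemma 4.1** *Let $n\ge2$ and $0<\gamma<\frac{n-1}{n+1}$. There are a compactly supported $\mathcal C^{1,\gamma}$ function $f:\mathbb R^n\to\mathbb R$ and $\eta>0$ with the following property. Let $\mathcal H$ be the set of $\mathcal C^1$ functions $h:B\to\mathbb R$ such that*
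$$|h(0)|\le1,\qquad\|\nabla h(0)\|\le1,\qquad\|\nabla h(x)-\nabla h(x')\|\le\eta\|x-x'\|^\gamma\ \text{ on }B.$$
*For every $h\in\mathcal H$, there is $\bar x\in\operatorname{int}B$ such that $f(\bar x)=h(\bar x)$, $\nabla f(\bar x)=\nabla h(\bar x)$, and $\bar x$ is a limit of points at which $f>h$.*

*Proof.* For $r\in(0,\frac18)$, set $\eta=r^\gamma/8$ and $N=\lceil2r^{-1-\gamma}\rceil$. Let $P\subset B$ be a set with at most $(3/\eta)^n$ elements such that each point of $B$ is within $\eta$ of $P$.

The grid $4r\mathbb Z^n\cap[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^n$ has at least $(8\sqrt n\,r)^{-n}$ points. Running back and forth along its rows, we list them so that consecutive points are at distance $4r$. We have $(2N+1)\,\#P=O(r^{-1-\gamma-n\gamma})$ and $1+\gamma+n\gamma<n$. So we can fix $r$ such that the list contains disjoint runs of consecutive points
$$a_{p,-N},\dots,a_{p,N},$$
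one for each $p\in P$. For an index $q=(p,k)$, set $\ell_q(x)=\langle p,x\rangle+k\,r^{1+\gamma}$.

The balls $B_r[a_q]$ are pairwise disjoint and lie in $B_{5/8}$. Fix $x_*$ with $\|x_*\|=3/4$. Choose a smooth function $f_0$, with compact support in $\operatorname{int}B$, such that $f_0(x_*)=4$ and $f_0=\ell_q$ on each $B_r[a_q]$. For a function $v$ supported in $B$, put
$$Tv(x)=r^{1+\gamma}\sum_qv\Big(\frac{x-a_q}{r}\Big),$$
and define $f=\sum_{j\ge0}T^jf_0$.

The terms of $Tv$ have disjoint supports. Hence $T^jf_0$ and its first two derivatives are bounded by $Cr^{j(1+\gamma)}$, $Cr^{j\gamma}$ and $Cr^{j(\gamma-1)}$ respectively, for some constant $C$. Therefore $f$ is $\mathcal C^1$. Splitting the following sum according to whether $r^j\le\|x-x'\|$, we obtain
$$\|\nabla f(x)-\nabla f(x')\|\le C\sum_{j\ge0}\min\{2r^{j\gamma},\,r^{j(\gamma-1)}\|x-x'\|\}\le C'\|x-x'\|^\gamma.$$
From $f=f_0+Tf$ we get $f(x_*)=4$ and

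$$(f-\ell_q)(a_q+rx)=r^{1+\gamma}f(x)\quad\text{for every }x\in B.\tag{4.1}$$

Let $h\in\mathcal H$, and choose $p\in P$ with $\|\nabla h(0)-p\|\le\eta$. On $B$ we have $\|\nabla h-p\|\le2\eta$, and so $|h-\langle p,\cdot\rangle|\le2$. The numbers $e_k=(h-\ell_{p,k})(a_{p,k})$ therefore satisfy
$$e_{-N}\ge0\ge e_N\quad\text{and}\quad|e_{k+1}-e_k|\le8\eta r+r^{1+\gamma}=2r^{1+\gamma}.$$
Consequently $|e_k|\le r^{1+\gamma}$ for some $k$. With $q=(p,k)$, set
$$h_1(x)=r^{-1-\gamma}(h-\ell_q)(a_q+rx),\qquad x\in B.$$
Then $|h_1(0)|\le1$ and $\|\nabla h_1(0)\|\le2\eta r^{-\gamma}\le1$, and the $\gamma$-Hölder constant of $\nabla h_1$ is at most $\eta$. Thus $h_1\in\mathcal H$. By (4.1), $(f-h)(a_q+rx)=r^{1+\gamma}(f-h_1)(x)$ on $B$.

Iterating, we obtain functions $h_j\in\mathcal H$ and nested balls $B_{r^j}[o_j]\subset B_{5/8}$, $j\ge1$, such that
$$(f-h)(o_j+r^jx)=r^{j(1+\gamma)}(f-h_j)(x)\quad\text{for every }x\in B.$$
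Let $\bar x$ be the common point of these balls. The elements of $\mathcal H$ are bounded by $3$ and their gradients by $2$. Hence $(f-h)(\bar x)=O(r^{j(1+\gamma)})$ and $\nabla(f-h)(\bar x)=O(r^{j\gamma})$ as $j\to\infty$, so both vanish. Finally, $f(x_*)=4>h_j(x_*)$, so $f>h$ at the points $o_j+r^jx_*$, which converge to $\bar x$. ■

**Theorem 4.1 Persistent failure of the error bound.** *Let $n\ge2$ and $0<\gamma<\frac{n-1}{n+1}$.*

*(a) For every $m\ge1$, there are a multifunction $F\subset\mathbb R^n\times\mathbb R^m$, Fréchet regular of every order $\beta<\gamma$, and a neighborhood in $\mathcal C^{1,\gamma}$ of a linear mapping, in which no mapping has the error bound property for $F$.*

*(b) If $m>n$, one can take $F=\mathbb R^n\times K$.*

*Proof.* We begin with an observation. Let $g:\mathbb R^n\to\mathbb R$ be $\mathcal C^1$ and let $S=[g\le0]$. Suppose that $g(\bar x)=0$, $\nabla g(\bar x)=0$, and $x_j\to\bar x$ with $g(x_j)>0$. If $s_j$ is a nearest point to $x_j$ in $S$, then $s_j\to\bar x$, and the mean value theorem gives

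$$0<g(x_j)\le g(x_j)-g(s_j)=o\big(d_S(x_j)\big).\tag{4.2}$$

(a) Take $f$ from Lemma 4.1, and set $F=\{(x,y):y_1\ge f(x)\}$. Its nonzero normals occur at boundary points $z=(x,y)$ and have the form $\zeta=t(\nabla f(x),-1,0,\dots,0)$ with $t>0$. For $z'=(x',y')\in F$,
$$\langle\zeta,z'-z\rangle\le t\big(f(x)+\langle\nabla f(x),x'-x\rangle-f(x')\big)\le C'\|\zeta\|\,\|z'-z\|^{1+\gamma}.$$
So $F$ is regular of every order $\beta<\gamma$.

If $\|\phi\|_{\gamma,1}$ is small, the restriction of $\phi_1$ to $B$ lies in $\mathcal H$. With $g=f-\phi_1$, we have $S=[g\le0]$ and $d_{F(x)}(\phi(x))=g(x)^+$. Lemma 4.1 and (4.2) show that (1.1) fails at some $\bar x\in S$.

(b) Let $K=\{y\in\mathbb R^m:y_{n+1}\ge f(y_1,\dots,y_n)\}$, which is regular of every order $\beta<\gamma$ for the same reason. Let $\phi$ be close to $x\mapsto(x,0)$ for $\|\cdot\|_{\gamma,2}$, and put $\Theta=(\phi_1,\dots,\phi_n)$.

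We may assume that $\|\Theta-\mathrm{Id}\|_{\gamma,2}\le1/4$. Then $\Theta$ is injective on $B_2$, and $\Theta(\operatorname{int}B_2)\supset B_{3/2}$ by the contraction principle. The formula $(\Theta^{-1})'=(\Theta')^{-1}\circ\Theta^{-1}$ bounds $\|\Theta^{-1}\|_{\gamma,1}$ independently of $\phi$. Hence $h=\phi_{n+1}\circ\Theta^{-1}$ belongs to $\mathcal H$ as soon as $\|\phi_{n+1}\|_{\gamma,2}$ is small enough.

The function $g=f\circ\Theta-\phi_{n+1}$ then satisfies the assumptions of (4.2) at the preimage under $\Theta$ of the point given by Lemma 4.1. Since $\phi^{-1}(K)=[g\le0]$ and $d_K(\phi(x))\le g(x)^+$, the error bound fails there. ■

We can now give the characterization announced in the introduction.

**Theorem 4.2 Characterization of genericity.** *Let $n,m\ge1$ and $\alpha,\beta\in[0,1)$. The following properties are equivalent.*

*(a) For every $F\subset\mathbb R^n\times\mathbb R^m$ which is Fréchet regular of order $\beta$, transversality to $F$ is generic in $E^\alpha$.*

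*(b) For every such $F$, the mappings with the error bound property are dense in $E^\alpha$.*

*(c) $\beta\ge\min\{\alpha,\frac{n-1}{n+1}\}$.*

*The equivalence remains true with $\mathcal C^k$, $2\le k\le\infty$, in place of $E^\alpha$, provided that (c) is replaced by $\beta\ge\frac{n-1}{n+1}$. If $m>n$, both equivalences remain true when only the multifunctions $F=\mathbb R^n\times K$ are considered.*

*Proof.* (a) $\Longrightarrow$ (b). This follows from Proposition 2.1 (c).

(c) $\Longrightarrow$ (a). If $\beta\ge\alpha$, apply Theorem 3.1. If $\beta\ge\frac{n-1}{n+1}$, Proposition 3.1 shows that each smooth mapping is a limit in $\mathcal C^\infty$ of transversal ones. Thus each $\mathcal T_R$ has an open dense trace on $E^\alpha$ and on $\mathcal C^k$, and Baire's theorem applies.

(b) $\Longrightarrow$ (c). If (c) fails, choose $\gamma$ with $\beta<\gamma<\min\{\alpha,\frac{n-1}{n+1}\}$. In the case of $\mathcal C^k$, choose $\gamma$ with $\beta<\gamma<\frac{n-1}{n+1}$. The space under consideration embeds continuously in $\mathcal C^{1,\gamma}$ and contains the linear mappings. Theorem 4.1 (a) then provides a nonempty open subset of it on which the error bound property fails. The last assertion follows in the same way from Theorem 4.1 (b). ■

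For $\alpha=0$, condition (c) is always satisfied. The next example shows that Fréchet regularity itself cannot be dropped, even for the epigraph of a Lipschitz function of one variable.

**Example 4.1** Let $(a_k)_{k\ge1}$ be a dense sequence of distinct real numbers. Let $I_k=(a_k-\rho_k,a_k+\rho_k)$, where
$$\rho_k=2^{-k-3}\min\big(\{1\}\cup\{|a_k-a_j|:j<k\}\big).$$
Almost every $t$ lies in finitely many $I_k$. Put $s(t)=\operatorname{sign}(t-a_k)$ if $k$ is the largest index with $t\in I_k$, and $s(t)=0$ if there is no such largest index. Let $f(t)=\int_0^ts$ and $F=\operatorname{epi}f$.

Let $0<t<\rho_j$. An interval $I_k$ with $k>j$ which meets $(a_j,a_j+t)$ satisfies $|a_k-a_j|\le2t$, so its length is at most $2^{-k-1}t$. These intervals therefore cover at most a quarter of $(a_j,a_j+t)$, and $s=1$ on the remainder. Arguing similarly on the left, we get

$$f(a_j\pm t)\ge f(a_j)+t/2\quad\text{for }0<t<\rho_j.\tag{4.3}$$

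For $\phi\in\mathcal C^1$, write $g=f-\phi$, so that $S=[g\le0]$. Let $\mathcal U$ be the open set defined by $\max_{[0,1]}|\phi'|<1/2$ and $g(0)>0>g(1)$. It is nonempty, since $|f(1)-f(0)|\le1/4$. For $l\ge1$, let $\mathcal U_l$ be the open set of those $\phi\in\mathcal U$ for which there is an interval $[a-t,a+t]\subset(0,1)$ on which $g>0$ and such that $g(a)<t/l$.

Each $\mathcal U_l$ is dense in $\mathcal U$. Indeed, given $\phi\in\mathcal U$, choose $a_j\in(0,1)$ close to a zero of $g$. By (4.3), $a_j$ is a local minimum point of $g$, so adding a suitable small constant to $\phi$ brings it into $\mathcal U_l$.

If $\phi\in\bigcap_l\mathcal U_l$, there are points $x_l\in(0,1)$ with $0<g(x_l)<l^{-1}\min\{1,d_S(x_l)\}$. Any cluster point of $(x_l)$ belongs to $S$, and (1.1) fails there. Thus the error bound property fails generically in $\mathcal U$.

## 5 Applications to constraint systems, intersections and functions

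We return to the question raised in the introduction.

**Corollary 5.1** *Let $K\subset\mathbb R^m$ be Fréchet regular. For a generic $\mathcal C^1$ mapping $\phi:\mathbb R^n\to\mathbb R^m$, the following properties hold at every point $\bar x$ of $S=\phi^{-1}(K)$.*

*(a) For some $\tau>0$, one has $\tau\,d_S(x)\le d_K(\phi(x))$ near $\bar x$.*

*(b) The set $S$ is Fréchet regular at $\bar x$, and $N_S(\bar x)=\phi'(\bar x)^*N_K(\phi(\bar x))$.*

*(c) There are $\theta,\rho>0$ with the following property. If $f$ has a local minimum on $S$ at $x\in S\cap B_\rho[\bar x]$ and is $\kappa$-Lipschitzian near $x$, then $0\in\partial^Cf(x)+\phi'(x)^*\lambda$ for some $\lambda\in N_K(\phi(x))$ with $\|\lambda\|\le\theta\kappa$. Here $\partial^C$ is the Clarke subdifferential.*

*Proof.* Assertion (a) is Theorem 3.1 with $\alpha=0$ and $F=\mathbb R^n\times K$. For Fréchet regular $K$, it implies (b) by [2, Theorem 3.1] and (c) by [2, Theorem 4.1]. ■

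Working with multifunctions also allows us to put two sets in general position.

**Corollary 5.2** *Let $\alpha\in[0,1)$, and let $K,L\subset\mathbb R^n$ be Fréchet regular of order $\alpha$, with $K$ compact. For every $\varepsilon>0$, there is a $\mathcal C^\infty$ diffeomorphism $\phi$ of $\mathbb R^n$, equal to the identity outside a compact set, such that $\|\phi-\mathrm{Id}\|_{\alpha,\infty}\le\varepsilon$ and*
$$N_{\phi(K)}(y)\cap\big(-N_L(y)\big)=\{0\}\quad\text{for every }y\in\phi(K)\cap L.$$
*Near each such $y$, one has $\tau\,d_{\phi(K)\cap L}\le d_{\phi(K)}+d_L$ for some $\tau>0$.*

*Proof.* We may assume that $\varepsilon<1$. Apply Theorem 3.1 (a) with $F=K\times L$, $\phi_0=\mathrm{Id}$ and $B_R\supset K$. The resulting mapping $\phi=\mathrm{Id}+\psi$ is a diffeomorphism, since $\sup\|\psi'\|<1$. As $N_K(x)=\phi'(x)^*N_{\phi(K)}(\phi(x))$, transversality to $F$ is the stated condition on normal cones. Proposition 2.1 (c) gives $\tau\,d_{K\cap\phi^{-1}(L)}(x)\le d_K(x)+d_L(\phi(x))$ near each solution. The last assertion follows because $\phi$ is bi-Lipschitz. ■

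**Corollary 5.3** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ have a closed Fréchet regular epigraph. For a generic $\mathcal C^1$ function $\phi:\mathbb R^n\to\mathbb R$, each point of $[f\le\phi]$ has a neighborhood on which, for some $\tau>0$,*
$$\tau\,d_{[f\le\phi]}(x)\le\big(f(x)-\phi(x)\big)^+.$$

*Proof.* Apply Theorem 3.1 with $\alpha=0$ to $F=\operatorname{epi}f$, for which $d_{F(x)}(\phi(x))=(f(x)-\phi(x))^+$. ■

Corollary 5.3 covers all lower-$\mathcal C^1$ functions, whose epigraphs are subsmooth by [1]. By Example 4.1, it does not extend to all Lipschitz functions.

## References

[1] D. Aussel, A. Daniilidis, L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc. **357**, 1275–1301 (2005).

[2] D. Azé, *Inner conditions for error bounds and metric subregularity of multifunctions*, preprint.

[3] P. Berger, *Generic family with robustly infinitely many sinks*, Invent. Math. **205**, 121–172 (2016).

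[4] C. Bonatti, L. J. Díaz, *Persistent nonhyperbolic transitive diffeomorphisms*, Ann. of Math. **143**, 357–396 (1996).

[5] S. K. Donaldson, *Symplectic submanifolds and almost-complex geometry*, J. Differential Geom. **44**, 666–705 (1996).

[6] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math. **15**, 1637–1651 (2015).

[7] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. **93**, 418–491 (1959).

[8] J. H. G. Fu, D. Pokorný, J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math. **311**, 796–832 (2017).

[9] A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920 (2015).

[10] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29**, 341–346 (1962).

[11] C. G. Moreira, *There are no $C^1$-stable intersections of regular Cantor sets*, Acta Math. **206**, 311–323 (2011).

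[12] S. E. Newhouse, *Nondensity of axiom A(a) on $S^2$*, Proc. Sympos. Pure Math. **14**, 191–202 (1970).

[13] H. V. Ngai, J.-P. Penot, *Paraconvex functions and paraconvex sets*, Studia Math. **184**, 1–29 (2008).

[14] R. T. Rockafellar, R. J-B Wets, Variational Analysis, *Grundlehren der Mathematischen Wissenschaften* **317**, Springer, Berlin (1998).

[15] J. E. Spingarn, R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. **4**, 425–430 (1979).

[16] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1**, 514–517 (1935).

[17] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264**, 495–515 (1983).

[18] *On manifolds with delta-convex regularity*, preprint, arXiv:2612.41362.
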